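# How Many Global Modes Does a Graph Filter Need? Hop–Rank Trade-offs for Spatio-Spectral Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-Spectral Graph Neural Networks (S²GNNs) approximate a graph filter by a degree-$p$ polynomial in the normalized Laplacian plus a correction on $k$ eigenvectors. We determine how small $k$ can be made when the polynomial is replaced by any $p$-hop matrix and the correction by any matrix of rank $k$. We take the worst case over bounded integral-Lipschitz filters and connected undirected $n$-node graphs with weights in $[1,W]$, at a fixed small error in operator norm. For $n\ge250p$, the answer is
$$k=\Theta\big(n\min\{1,\ \log(2W)/p\}\big).$$
The upper bound assumes nothing about degrees or spectral gaps. The lower bound holds on planar graphs of maximum degree four, even against nonlinear networks with a continuous $k$-dimensional global state. S²GNNs attain the optimum on unweighted graphs of bounded degree, but not in general. On unweighted graphs with $p$ large and $n\ge Cp^2$, they need $\Theta(n/p^{2/3})$ modes, and no other choice of polynomial or low-rank term improves this order.

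## 1 Introduction

A graph network can move information in two ways. Message passing carries it over a bounded number of hops. A global component, such as a virtual node or a truncated Fourier transform, carries a bounded number of scalars over any distance.

Geisler et al. (2024) combine the two in S²GNNs and prove that the combination has better approximation bounds than polynomial message passing alone. For integral-Lipschitz filters, their Theorem 4 gives error $O(1/(p\lambda_{\rm cut}))$ with $p$ hops and all eigenvectors below a cutoff $\lambda_{\rm cut}$. Their lower bound concerns polynomials without a global component. This leaves open how many global modes are necessary, and whether polynomials and eigenvectors make the best use of the two resources.

**We determine the optimal trade-off at fixed accuracy.** Every local–global network needs on the order of $n\min\{1,\log(2W)/p\}$ global scalars in the worst case (§3.1). A permutation-equivariant linear model built from truncated diffusions attains this order (§3.2). For $W\ge p$, a second construction also matches the dependence on the error $\varepsilon$, up to a factor $\log(1/\varepsilon)$ (§3.3).

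**Polynomial spatial filters are the bottleneck.** Irregular degrees and unequal weights cost polynomials far more than they cost general local matrices (§3.4). The table gives the worst-case rank for a fixed small $\varepsilon$ and $2/\varepsilon\le p\le c\sqrt n$.

| Graph class | Polynomial + low rank | Any $p$-hop matrix + low rank |
|---|---|---|
| Unweighted, maximum degree 4 | $\Theta(n/p)$ | $\Theta(n/p)$ |
| Unweighted | $\Theta(n/p^{2/3})$ | $\Theta(n/p)$ |
| Weights in $[1,p^2]$ | $\Omega(n/\log p)$ | $\Theta(n\log p/p)$ |

These results concern approximation capacity. We make no claim about running time or training.

## 2 Background

Graphs are connected and undirected. They have $n\ge2$ nodes, no self-loops or parallel edges, and edge weights $w_e\in[1,W]$. We write $A$ for the adjacency matrix, $D=\operatorname{diag}(d_u)$ for the weighted degrees, and $\operatorname{vol}=\sum_ud_u$. The Laplacians are $\Delta=D-A$ and $L=D^{-1/2}\Delta D^{-1/2}$.

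The hop distance is $\rho$. For an integer $p\ge1$, a matrix $B$ is **$p$-local** if $B_{uv}=0$ whenever $\rho(u,v)>p$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Target filters.** Let $\mathcal F$ consist of all $g:[0,2]\to[-1,1]$ with
$$|g(\lambda)-g(\mu)|\le|\log(\lambda/\mu)|\qquad(\lambda,\mu>0).$$
For differentiable $g$, this is the integral-Lipschitz condition $|\lambda g'(\lambda)|\le1$ of Gama et al. (2020), which Geisler et al. adopt as a domain-agnostic prior. The value $g(0)$ is unconstrained within $[-1,1]$, so $\mathcal F$ includes the virtual-node filter.

**Three rank budgets.** Let $k_{\rm loc}=k_{\rm loc}(n,p,W,\varepsilon)$ be the least $k$ such that every graph and every $g\in\mathcal F$ admit
$$\|g(L)-B-R\|\le\varepsilon,\qquad B\text{ is $p$-local},\qquad\operatorname{rank}R\le k.\tag{1}$$
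Define $k_{\rm poly}$ by also requiring $B=q(L)$ for a real polynomial $q$ of degree at most $p$. Define $k_{\rm S^2}$ by further requiring that $q$ be independent of the graph and that $R$ be a spectral filter on at most $k$ lowest eigenvectors. The last model is the additive linear S²GNN. Clearly
$$k_{\rm loc}\le k_{\rm poly}\le k_{\rm S^2}\le n.$$

**Diffusions.** For $t>0$, put $\Gamma_t=(\Delta+tD)^{-1}$ and $P_t=t(L+t)^{-1}=tD^{1/2}\Gamma_tD^{1/2}$. The symmetrized personalized PageRank matrix $P_t$ has nonnegative entries and norm one.

## 3 Main Results

All proofs are in Appendix B.

### 3.1 A Lower Bound for All Local–Global Networks

Call a map $\Psi:\mathbb R^n\to\mathbb R^n$ a **$(p,k)$-network** if there is a continuous $z:\mathbb R^n\to\mathbb R^k$ such that each output $\Psi(x)_v$ is determined by $z(x)$ and the entries of $x$ within $p$ hops of $v$. The dependence on the graph is unrestricted, so any positional encoding is allowed. The definition covers every $B+R$ in (1). It also covers deep nonlinear S²GNNs and virtual-node networks, with $k$ counting global scalars over all layers and channels.

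**Theorem 1.** *Let $0<\varepsilon\le10^{-3}$, $W\ge1$ and $n\ge250p$. There are a planar $n$-node graph with weights in $[1,W]$ and at most four neighbors per node, and a filter $g\in\mathcal F$, with the following property. Every $(p,k)$-network with $\|\Psi(x)-g(L)x\|\le\varepsilon$ for all unit vectors $x$ has*
$$k\ge c\,n\min\Big\{1,\frac{\log(2W)}{\varepsilon p}\Big\}.$$
*In particular, this bound holds for $k_{\rm loc}$.*

The construction uses mirror-symmetric paths of length $O(p)$ whose eigenvalues are separated on a logarithmic scale. An integral-Lipschitz filter can then keep the even eigenvectors and discard the odd ones, which couples each half of a path to its mirror image. A larger weight range makes room for more such eigenvalues.

### 3.2 Truncated Diffusions Attain the Lower Bound

**Theorem 2.** *For all $n,p,W$ and $0<\varepsilon\le1/2$,*
$$k_{\rm loc}\le C\,\frac{n\log(2W)}{\varepsilon^3p}.$$
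*Hence, for each fixed $\varepsilon\le10^{-3}$ and all $n\ge250p$, we have $k_{\rm loc}=\Theta(n\min\{1,\log(2W)/p\})$.*

The local part truncates each $P_t$ to a radius $r\asymp\varepsilon p$, applies a polynomial of degree $O(1/\varepsilon)$, and integrates over $t$. The central estimate controls the discarded entries at all scales together. Let $P_t^{>r}$ keep only the entries of $P_t$ at distance greater than $r$.

**Lemma 1.** *For integers $1\le r\le n$ and $t_0=1/(n\operatorname{vol})$,*
$$\int_{t_0}^\infty\|P_t^{>r}\|_F^2\,\frac{dt}t\le C\,\frac{n\log(2W)}r.$$

We bound the left side by the measure of random-walk loops of diameter greater than $r$. A loop that travels this far many times must visit many distinct nodes, and its cost can be shared among them.

### 3.3 Tapering Improves the Dependence on the Error

**Theorem 3.** *For all $n,p,W$ and $0<\varepsilon\le1/2$,*
$$k_{\rm loc}\le C\,\frac{n\log(2pW)}{\varepsilon p}\,\log\frac1\varepsilon.$$

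For $W\ge p$, this bound and $k_{\rm loc}\le n$ match Theorem 1 up to the last factor. The local part is a smoothed version of $g(L)$, multiplied entrywise by $(1-\rho/p)_+$. The proof writes the remainder as a sum over edges and bounds each term by effective resistances.

Both constructions are permutation equivariant. They build a symmetric $B$ from the graph without ordering its nodes. For $R$, one can take the part of $g(L)-B$ with eigenvalues exceeding $\varepsilon$ in modulus.

### 3.4 Polynomial Spatial Filters Fall Short on Irregular Graphs

**Theorem 4.** *(a) For all $n,p,W$ and $0<\varepsilon\le1/2$,*
$$k_{\rm S^2}\le1+Cn\Big(\frac W{\varepsilon^2p^2}\Big)^{1/3}.$$
*On unweighted graphs of maximum degree $d$, it suffices to use $1+C\sqrt d\,n/(\varepsilon p)$ eigenvectors.*

*(b) There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\varepsilon p\ge2$ and $n\ge Cp^2$,*
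$$k_{\rm poly}\ge\frac{c\,n}{(\varepsilon^2p^2/W)^{1/3}+\log(\varepsilon p)}.$$

For fixed $d\ge4$, part (a) matches Theorem 1 with $W=1$, including the dependence on $\varepsilon$. In that setting, no local–global architecture improves the worst-case rank of S²GNNs by more than a constant factor.

In the range of (b), the two general bounds match whenever $W\le(\varepsilon p)^2/\log^3(\varepsilon p)$. The lower bound lets both the polynomial and the low-rank term depend on the graph. Closing the gap to Theorem 2 therefore requires a different spatial part.

## 4 Related Work

**Spatial and spectral filters.** The closest work is Geisler et al. (2024), from which we take the model, the error criterion and the filter class. Shi et al. (2026) revisit its Jacobian sensitivity bound. Ravi (2026) studies the depth of deflated polynomial approximations to the inverse Laplacian on power grids. Najafgholizadeh and Afsharchi (2026) prove an error floor for polynomial filters when the target is not a function of the adjacency matrix. Our separation holds although the target is a function of $L$.

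**Other local and global models.** Local matrices beyond polynomials appear as edge-variant filters (Coutino et al., 2019), and Gasteiger et al. (2019) use sparsified diffusions. Bianchi (2026) bounds the number of real poles of a rational filter by counting sign changes. Marcoccia (2026) gives a capacity requirement for virtual nodes on a lookup task. We are not aware of an earlier matching hop–rank bound over all graphs.

**Locality of matrix functions.** Classical off-diagonal decay bounds come from polynomial approximation (Benzi and Razouk, 2007). Theorem 4 shows that approximating by one polynomial in $L$, even after deflation, cannot give Theorem 2. The cubic eigenvalue scaling behind Theorem 4 is due to Landau and Odlyzko (1981) and Lyons and Oveis Gharan (2018). Part (a) is a direct consequence of known eigenvalue bounds and Jackson's theorem.

**Borrowed techniques.** The Borsuk–Ulam step follows DeVore et al. (1989). The graded symmetric path is inspired by the spin chains of Vitagliano et al. (2010). The loop measure and its local-time decomposition are standard (Le Jan, 2011), and our range estimate is in the spirit of Barnes and Feige (1996). Theorem 3 uses the trace identity behind Foster's (1949) theorem and the sampling formula for divided differences (Aleksandrov and Peller, 2016).

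## 5 Discussion

At fixed small accuracy, and for $\log(2W)\le p\le n/250$, the optimal product of hops and global modes is $\Theta(n\log(2W))$. Dense clusters joined by thin paths create many tiny eigenvalues, and a polynomial needs high degree to tell them apart. A general local matrix can use the fact that such clusters are only a few hops across. Slow diffusion therefore need not force a large receptive field, and the room to improve linear S²GNNs lies in their spatial component. Appendix C lists what remains open.

# Appendix

## A Existing Results

**(F1) Eigenvalue counts.** Connected unweighted graphs satisfy $\lambda_j(L)\ge(j-1)^3/(20n)^3$ (Lyons and Oveis Gharan, 2018, Theorem 1.1) and $\lambda_j(\Delta)\ge c(j-1)^2/n^2$ (Friedman, 1996). Comparing Rayleigh quotients shows that $L$ has at most $1+20n(Wx)^{1/3}$ eigenvalues below $x$. For unweighted graphs of maximum degree $d$, it has at most $1+Cn\sqrt{dx}$.

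**(F2) Jackson's theorem.** A $K$-Lipschitz function on $[-1,1]$ is uniformly within $CK/m$ of a polynomial of degree at most $m$. The same holds for $2\pi$-periodic functions and trigonometric polynomials. The approximant can be chosen by a bounded linear operator that preserves evenness.

**(F3) Matrices.** The least rank of an $R$ with $\|Z-R\|\le\delta$ is the number of singular values of $Z$ above $\delta$. This is at most $\min\{\|Z\|_*/\delta,\|Z\|_F^2/\delta^2\}$. For symmetric $X,Y$ and $K$-Lipschitz $f$, we have $\|f(X)-f(Y)\|_F\le K\|X-Y\|_F$.

**(F4) Random walks** (Lyons and Peres, 2016; Le Jan, 2011). Let $Z$ be the continuous-time walk with generator $-D^{-1}\Delta$, started at a node $u$ outside a nonempty set $Y$.

- The expected net number of crossings of an edge $e$, up to hitting $Y$, is the unit current $\iota_e$ from $u$ to $Y$. It satisfies $|\iota_e|\le1$ and $\sum_e\iota_e^2/w_e=\mathcal R(u,Y)\le\rho(u,Y)$, where $\mathcal R$ is effective resistance.
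- Define local time as the time spent at $u$ divided by $d_u$, and let $\tau_\ell$ be its inverse. Excursions from $u$ that hit $Y$ form a Poisson process of rate $1/\mathcal R(u,Y)$ in local time. Moreover, $\mathbb E_ue^{-t\tau_\ell}=e^{-\ell/\Gamma_t(u,u)}$.

**(F5) Poisson majorization** (Boas, 1954, Chapter 6). If $T$ is a trigonometric polynomial of degree at most $p$ and $U=\log^+|T|$, then for $y\ne0$,
$$U(x+iy)\le p|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\,U(\xi)}{(x-\xi)^2+y^2}\,d\xi.$$

## B Proofs

### B.1 Proof of Theorem 1

We work with $D^{-1}\Delta$ and the norm $\|f\|^2=\sum_ud_uf(u)^2$. Multiplication by $D^{1/2}$ carries this setting isometrically to that of $L$ and preserves supports.

Put $\eta=5\varepsilon$. Let $N$ be the largest even integer at most $\min\{\log(2W)/(5\eta),\,24p\}$, so that $N\ge24$. Put $s=\lceil4p/N\rceil$, so that $Ns\le28p$.

**A weighted path.** Start with *coarse nodes* $-N,\dots,N$. For $1\le i\le N$, give the edge $(i-1,i)$ and its mirror image weight $w_i$. If $W<16$, take $w_i=1$. Otherwise define
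$$a_i=2e^{i\eta},\qquad y_1=a_0,\qquad y_{i+1}=a_i-1/y_i,\qquad w_i=\begin{cases}y_i&i\text{ odd},\\1/y_i&i\text{ even}.\end{cases}$$
By induction, $1\le y_i\le2e^{N\eta}$. The ratio of any two weights is at most $4e^{2N\eta}\le4(2W)^{2/5}\le W$. A common rescaling, which does not change $D^{-1}\Delta$, therefore puts them in $[1,W]$. We also have $w_1=a_0$ and
$$w_i+w_{i+1}=a_i\ \ (i\text{ even}),\qquad 1/w_i+1/w_{i+1}=a_i\ \ (i\text{ odd}).\tag{2}$$

Replace each edge by a path of $s$ edges of the same weight. Let $H$ be $D^{-1}\Delta$ on the resulting path, with zero boundary values at $\pm N$.

**Lemma 2.** *The eigenvalues of $H$ below $1-\cos(\pi/2s)$ are simple, and their logarithms differ pairwise by at least $\eta$. Exactly $N/2$ of them have even eigenfunctions.*

*Proof.* The matrix $H$ is irreducible and tridiagonal, so its eigenvalues are simple. Each eigenfunction is therefore even or odd. Write an eigenvalue in the stated range as $\lambda=1-\cos(\theta/s)$ with $0<\theta<\pi/2$.

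Along a subdivided edge, a solution of the eigenvalue equation is
$$f(i-1+y)=\frac{\sin((1-y)\theta)f_{i-1}+\sin(y\theta)f_i}{\sin\theta},\qquad y\in\{0,1/s,\dots,1\}.$$
The equation at the coarse node $i\ge1$ reduces to
$$w_if_{i-1}+w_{i+1}f_{i+1}=\cos\theta\,(w_i+w_{i+1})f_i.\tag{3}$$
Even solutions have $f_1=\cos\theta\,f_0$, and odd solutions have $f_0=0$. An eigenfunction must also have $f_N=0$.

For unit weights, the angles are $\theta_j=\pi j/(2N)$ with $1\le j<N$. The eigenfunction is even when $j$ is odd. Since $d\log\lambda/d\log\theta\ge1$ in this range, consecutive values of $\log\lambda$ differ by at least $1/N\ge\eta$.

Now let $W\ge16$. Put $\psi_i=w_i(\cos\theta\,f_i-f_{i-1})/\sin\theta$. By (3), this also equals $w_{i+1}(f_{i+1}-\cos\theta\,f_i)/\sin\theta$. Equations (2) and (3) give
$$f_{i+1}-f_{i-1}=a_i\sin\theta\,\psi_i\ \ (i\text{ odd}),\qquad\psi_{i+1}-\psi_{i-1}=-a_i\sin\theta\,f_i\ \ (i\text{ even}).$$
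Thus the sequence $(z_0,z_1,\dots)=(f_0,-\psi_1,-f_2,\psi_3,f_4,\dots)$, whose signs have period four, satisfies
$$z_{i-1}+z_{i+1}=a_i\sin\theta\,z_i.$$
A nonzero even solution has $z_0\ne0$ and $z_1=a_0\sin\theta\,z_0$. A nonzero odd solution has $z_0=0$ and $z_1\ne0$. The boundary condition is $z_N=0$.

Let $J[a,b]$ be the symmetric tridiagonal matrix on indices $a,\dots,b$ with zero diagonal and off-diagonal entries $(a_ia_{i+1})^{-1/2}$. Its norm is less than one. The values of $\sin\theta$ for even eigenfunctions are therefore exactly the $N/2$ positive eigenvalues of $J[0,N-1]$. For odd eigenfunctions, they are the $N/2-1$ positive eigenvalues of $J[1,N-1]$.

Write $\sigma_j[a,b]$ for the $j$th largest eigenvalue of $J[a,b]$. Shifting the indices by one multiplies the matrix by $e^{-\eta}$. For $j<N/2$, Cauchy interlacing gives
$$\sigma_j[1,N-1]=e^{-\eta}\sigma_j[0,N-2]\le e^{-\eta}\sigma_j[0,N-1].$$
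Deleting index $1$ from $J[0,N-1]$ leaves $0\oplus J[2,N-1]$. Hence
$$\sigma_{j+1}[0,N-1]\le\sigma_j[2,N-1]=e^{-\eta}\sigma_j[1,N-2]\le e^{-\eta}\sigma_j[1,N-1].$$
Consecutive values of $\sin\theta$ thus have ratio at least $e^\eta$. The same holds for $\sqrt\lambda$, because $\sin(\theta/2s)/\sin\theta$ increases on $(0,\pi/2)$. ∎

**The filter.** Select the $N/2-1$ smallest eigenvalues with even eigenfunctions. Let $\Pi$ be their spectral projector and $\mathcal X$ the set of their logarithms. Define
$$g(0)=0,\qquad g(\lambda)=\big(\eta-\operatorname{dist}(\log\lambda,\mathcal X)\big)_+.$$
Then $g\in\mathcal F$. By Lemma 2, $g$ vanishes at every other eigenvalue in the range of the lemma. It also vanishes above the omitted even eigenvalue. Thus $g(H)=\eta\Pi$.

**Many signals cross the path.** Let $M=\lfloor p/(2s)\rfloor+1\le N/8+1$. Let $S$ and $T$ consist of the nodes at coarse positions at most $-M$ and at least $M$, respectively. Their distance is $2Ms>p$.

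The functions $f\in\operatorname{ran}\Pi$ that vanish at the coarse nodes $0,\dots,M$ form a space of dimension at least $N/2-M-2\ge N/4$. Such an $f$ vanishes at both ends of every subdivided edge between $-M$ and $M$. On each of these edges, its energy is at least $1-\cos(\pi/s)$ times its squared norm there. Its total energy is at most $(1-\cos(\pi/2s))\|f\|^2$. The fraction of $\|f\|^2$ outside $S\cup T$ is therefore at most
$$\frac{1-\cos(\pi/2s)}{1-\cos(\pi/s)}=\frac1{4\cos^2(\pi/4s)}\le\frac12.$$
By symmetry, $x=1_Tf$ satisfies $\|x\|^2\ge\|f\|^2/4$. Since $\Pi x$ is even, for $f\ne0$ we obtain
$$\|1_S\Pi x\|=\|1_T\Pi x\|\ge\frac{\|\Pi x\|^2}{\|x\|}\ge\frac{\langle f,x\rangle^2}{\|f\|^2\|x\|}\ge\frac{\|x\|}4.\tag{4}$$

**The graph.** Glue two copies of the path at their ends, forming a cycle with two hubs. Arrange $m=\lfloor(n-1)/(4Ns)\rfloor\ge cn/p$ such cycles in a chain, with consecutive cycles sharing a hub. Attach a path to the first hub to reach exactly $n$ nodes. The graph is planar, and each node has at most four neighbors.

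For each cycle, consider functions that take opposite values on its two paths and vanish elsewhere, including at the hubs. These subspaces have disjoint supports and are invariant under $D^{-1}\Delta$, which acts on each as $H$.

Orient successive cycles oppositely, and let $S,T$ now denote the unions of their copies. Still $\rho(S,T)>p$. By (4), there is a space $\mathcal V$ of signals supported on $T$ with
$$\dim\mathcal V\ge mN/4,\qquad\|1_Sg(L)x\|\ge\tfrac54\varepsilon\|x\|\quad(x\in\mathcal V).$$

Suppose $k<\dim\mathcal V$. The Borsuk–Ulam theorem gives a unit $x\in\mathcal V$ such that $x$ and $-x$ have the same global state. Both inputs vanish within $p$ hops of $S$, so $\Psi(x)=\Psi(-x)$ on $S$. The two error bounds imply $\|1_Sg(L)x\|\le\varepsilon$, a contradiction. Hence $k\ge mN/4$, which proves the theorem. ∎

### B.2 Proof of Lemma 1

We first record that
$$\Gamma_t(u,u)\le4\max\{n,\ 1/(t\operatorname{vol})\}.\tag{5}$$
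Indeed, $1/\Gamma_t(u,u)$ is the minimum of $f^\top(\Delta+tD)f$ subject to $f(u)=1$. If $f\ge1/2$ everywhere, the second term is at least $t\operatorname{vol}/4$. Otherwise, Cauchy–Schwarz along a path shows that the first is at least $1/(4n)$.

**Reduction to loops.** Let $\nu_T=\sum_x\mathbb P_x(\,\cdot\,;Z_T=x)$. This measure on loops of duration $T$ is invariant under cyclic time shifts. By symmetry of $P_t$,
$$P_t(x,y)^2=t^2\int_0^\infty\!\!\int_0^\infty e^{-t(a+b)}\,\mathbb P_x(Z_a=y)\,\mathbb P_y(Z_b=x)\,da\,db.$$
Therefore $\|P_t^{>r}\|_F^2\le t^2\int_0^\infty Te^{-tT}\nu_T(\operatorname{diam}>r)\,dT$, with diameter measured by $\rho$. Also,
$$\int_{t_0}^\infty tTe^{-tT}dt=\frac{(1+t_0T)e^{-t_0T}}T\le\frac{2e^{-t_0T/2}}T.$$
It suffices to bound
$$\mathcal I=\int_0^\infty e^{-t_0T/2}\,\nu_T(\operatorname{diam}>r)\,\frac{dT}T.$$

Let $\Phi\ge0$ be a shift-invariant function of loops, and let $\ell_u$ be the total local time at $u$. On loops visiting $u$, insert $1=\int_0^T1\{Z_a=u\}\,da/(d_u\ell_u)$ and shift time $a$ to zero. This gives
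$$\int_0^\infty\nu_T(\Phi;u\text{ visited})\frac{dT}T=\int_0^\infty\mathbb E_u\Big[\frac{\Phi\,1\{Z_T=u\}}{d_u\ell_u}\Big]dT=\int_0^\infty\mathbb E_u\Phi(Z_{[0,\tau_\ell]})\frac{d\ell}\ell.$$
Share each loop equally among its distinct nodes. If $V_\ell$ is the number of nodes visited by time $\tau_\ell$, then
$$\mathcal I=\sum_u\int_0^\infty\Xi_u(\ell)\frac{d\ell}\ell,\qquad\Xi_u(\ell)=\mathbb E_u\Big[\frac{1\{\operatorname{diam}>r\}\,e^{-t_0\tau_\ell/2}}{V_\ell}\Big].$$
We show that each node contributes at most $C\log(2W)/r$.

Fix $u$. Put $m=\lceil r/2\rceil$ and $Y=\{v:\rho(u,v)\ge m\}$. A loop through $u$ of diameter greater than $r$ hits $Y$ and has $V_\ell>r$. We may assume that $Y$ is nonempty. Write $\mathcal R=\mathcal R(u,Y)$ and $N=\ell/\mathcal R$.

By (F4), $\Xi_u(\ell)\le\min\{1,N\}/r$. The range $N\le(16W)^4$ therefore contributes at most $C\log(2W)/r$.

For $N>(16W)^4$, put $b=\lfloor N^{1/8}\rfloor$. We claim that
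$$\Xi_u(\ell)\le\frac C{rb}+\frac2n\,1\{\ell\ge n\}\,e^{-\ell/(8n)}.\tag{6}$$
Integrating (6) against $d\ell/\ell$ gives at most $C/r+C/n\le C/r$. It remains to prove (6).

**Case 1: $\mathcal R\ge r/(16Wb^4)$.** Since $N\ge16Wb^6$, we have $\ell\ge rb^2$. Consider the $j=\min\{n,rb\}$ nodes nearest to $u$. Each is at resistance at most $j\le\ell/b$ from $u$, so it is missed with probability at most $e^{-b}$. By Markov's inequality, $V_\ell\ge j/2$ except with probability $2e^{-b}$. Thus
$$\Xi_u(\ell)\le\frac{2e^{-b}}r+\frac2j\,\mathbb E_ue^{-t_0\tau_\ell/2}.$$
The expectation is at most $e^{-\ell/(8n)}$ by (F4) and (5). Either $j=rb$, or $j=n\le\ell$. Both alternatives give (6).

**Case 2: $\mathcal R<r/(16Wb^4)$.** For $1\le i\le m$, let $E_i$ be the set of edges between the layers at distances $i-1$ and $i$ from $u$. Let $U_i$ be the union of these two layers.

Call $i$ *good* if the unit current from $u$ to $Y$ has energy at most $2\mathcal R/m$ on $E_i$. At least $m/2$ indices are good. For a good $i$,
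$$|\iota_e|\le\sqrt{2W\mathcal R/m}\le\frac1{2b^2}\qquad(e\in E_i).$$

Fix a good $i$ and a set $Q\subseteq U_i$ with $|Q|\le b$. Run the walk from $u$ until it hits $Y$, and let $\pi_Q$ be the probability that it visits $U_i\setminus Q$. We show that
$$\pi_Q\ge1/(4b^2).\tag{7}$$

Count the net outward crossings of those edges of $E_i$ that have both ends in $Q$. There are at most $b^2$ such edges, so the expected count is at most $1/2$. If the walk avoids $U_i\setminus Q$, the count is exactly one.

If the walk visits $U_i\setminus Q$, the count up to the first visit is zero or one, because every crossing of $E_i$ before the last step is counted. By the strong Markov property and (F4), the conditional expectation of the remaining count is at least $-b^2$. Hence $1/2\ge1-\pi_Q-b^2\pi_Q$, which gives (7).

Divide the walk into *trips*, each ending at the first return to $u$ after a visit to $Y$. Apply (7) to each trip, with $Q$ the part of $U_i$ seen earlier. The expected number of trips needed to see $b$ nodes of $U_i$ is at most $4b^3$. More than $N/2$ trips are needed with probability at most $8b^3/N$. By Markov's inequality again, $N/2$ trips suffice for at least half of the good indices, except with probability $16b^3/N$.

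The number of trips completed by time $\tau_\ell$ is Poisson with mean $N$. It is below $N/2$ with probability at most $4/N$. Each node belongs to at most two sets $U_i$. Consequently $V_\ell\ge mb/8\ge rb/16$, except with probability $20b^3/N\le20/b$. This gives $\Xi_u(\ell)\le36/(rb)$ and proves (6). ∎

### B.3 Proof of Theorem 2

We may assume $p<n$, since otherwise every matrix is $p$-local. Extend $g$ by a constant beyond $2$. Put $\beta(x)=x(1-x)$ and
$$f_t(x)=30\,\beta(x)\,g\big(t(1-x)/x\big)\quad(0<x<1),\qquad f_t(x)=0\quad\text{otherwise}.$$
The derivative of $\log((1-x)/x)$ has modulus $1/\beta(x)$, so $f_t$ is $60$-Lipschitz. By (F2), there are polynomials $q_t$ of degree at most $M=\lceil C/\varepsilon\rceil$, continuous in $t$, with $|f_t-q_t|\le\varepsilon$ on $[-1,1]$.

Let $r=\lfloor p/(M+4)\rfloor$. If $r=0$, the claim follows from $k_{\rm loc}\le n$. Otherwise $r\ge c\varepsilon p$. Put $\Lambda=n\log(2W)/r\ge\log2$. Below, $\int$ without limits means $\int_{t_0}^\infty dt/t$, with $t_0$ as in Lemma 1.

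**Decomposition into scales.** For $x=t/(\lambda+t)$, we have $dx=\beta(x)\,dt/t$. With $x_0=t_0/(\lambda+t_0)$,
$$\int\beta(x)^2f_t(x)=30\,g(\lambda)\int_{x_0}^1\beta(x)^2dx.$$
Since $\int_0^1\beta^2dx=1/30$ and $30\beta^2\le2$ on $[0,1]$, this differs from $g(\lambda)$ by at most $2x_0$. That includes the case $\lambda=0$. Writing $\beta_t=\beta(P_t)$ and using (5), we get
$$g(L)=\int\beta_tf_t(P_t)\beta_t+Z_0,\qquad\|Z_0\|_*\le2\operatorname{tr}P_{t_0}\le8.$$

The same substitution gives $\int\beta_t^2\preceq I/6$. Pairing with a matrix of unit Frobenius norm and applying Cauchy–Schwarz yields, for any matrices $Y_t$,
$$\Big\|\int Y_t\beta_t\Big\|_F^2\le\frac16\int\|Y_t\|_F^2.\tag{8}$$
By transposition, the same bound holds for $\int\beta_tY_t$.

**The local part.** Let $\tilde P_t=P_t-P_t^{>r}$. It is symmetric and lies entrywise between $0$ and $P_t$, so $\|\tilde P_t\|\le1$. Define
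$$Q_t=q_t(\tilde P_t),\qquad B=\int\beta(\tilde P_t)\,Q_t\,\beta(\tilde P_t).$$
The integrand is $(M+4)r$-local, so $B$ is $p$-local. The estimates below also show that the integral converges.

Put $E_t=\beta_t-\beta(\tilde P_t)$. Then $\|E_t\|_F\le3\|P_t^{>r}\|_F$ and $\|Q_t\|\le8$. Expanding gives $g(L)-B=Z_1+Z_2+Z_3$, where
$$\begin{aligned}
Z_1&=\int\beta_t\big(f_t(\tilde P_t)-Q_t\big)\beta_t,\\
Z_2&=\int\Big[\beta_t\big(f_t(P_t)-f_t(\tilde P_t)\big)\beta_t+E_tQ_t\beta_t+\beta_tQ_tE_t\Big],\\
Z_3&=Z_0-\int E_tQ_tE_t.
\end{aligned}$$
The first integrand lies between $-\varepsilon\beta_t^2$ and $\varepsilon\beta_t^2$, so $\|Z_1\|\le\varepsilon/6$. Lemma 1, (8) and (F3) give $\|Z_2\|_F^2\le C\Lambda$. Since $\|E_tQ_tE_t\|_*\le8\|E_t\|_F^2$, Lemma 1 also gives $\|Z_3\|_*\le C\Lambda$.

Let $R$ collect the singular components of $Z_2$ and of $Z_3$ above $\varepsilon/3$. Then (1) holds with
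$$\operatorname{rank}R\le C\Lambda/\varepsilon^2\le Cn\log(2W)/(\varepsilon^3p).\qquad∎$$

### B.4 Proof of Theorem 3

Orient each edge $e=uv$ arbitrarily. Identify a function $\phi$ on nodes with a diagonal matrix, and write $\nabla_e\phi=\phi(v)-\phi(u)$. Say that a matrix $F$ has **cost at most $K$** if there are matrices $J_e$ such that
$$[\phi,F]=\sum_e(\nabla_e\phi)J_e\ \text{ for every }\phi,\qquad\sum_e\|J_e\|_*\le K.$$
Cost is subadditive in $F$.

**Lemma 3.** *If $F$ has cost at most $K$, then the $p$-local matrix $B_{xy}=(1-\rho(x,y)/p)_+F_{xy}$ satisfies $\|F-B\|_*\le K/p$.*

*Proof.* Let $\phi_y=\min\{1,\rho(\cdot,y)/p\}$. Since $\phi_y(y)=0$, column $y$ of $F-B$ equals column $y$ of $[\phi_y,F]$. Hence
$$F-B=\sum_eJ_e\operatorname{diag}_y(\nabla_e\phi_y).$$
Each diagonal factor has norm at most $1/p$. ∎

**Lemma 4.** *The matrix $P_t$ has cost at most $n\min\{1,2/t\}$.*

*Proof.* Let $\delta_u$ denote a coordinate vector. We have
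$$[\phi,\Delta]=\sum_{e=uv}(\nabla_e\phi)\,w_e(\delta_u\delta_v^\top-\delta_v\delta_u^\top),\qquad[\phi,\Gamma_t]=-\Gamma_t[\phi,\Delta]\Gamma_t.$$
So we can take $J_e=w_e(\xi_v\xi_u^\top-\xi_u\xi_v^\top)$, where $\xi_u=\sqrt t\,D^{1/2}\Gamma_t\delta_u$. Its trace norm is $2w_e\sqrt{\det G_e}$, where $G_e$ is the Gram matrix of $\xi_u,\xi_v$.

Fix $e=uv$. Let $h_u,h_v$ solve $(\Delta+tD)h=0$ off $\{u,v\}$, with boundary values $(1,0)$ and $(0,1)$. By the maximum principle, both take values in $[0,1]$. Put $H=(h_u\ h_v)$ and $\Sigma=H^\top(\Delta+tD)H$. Then
$$(\Delta+tD)H=(\delta_u\ \delta_v)\Sigma,\qquad\Gamma_t(\delta_u\ \delta_v)=H\Sigma^{-1}.$$
Summing the first identity over nodes shows that the column sums of $\Sigma$ are $\kappa_u=t\sum_xd_xh_u(x)$ and $\kappa_v=t\sum_xd_xh_v(x)$.

The second identity gives $G_e=\Sigma^{-1}(tH^\top DH)\Sigma^{-1}$. The middle factor is positive semidefinite, with diagonal entries at most $\kappa_u$ and $\kappa_v$. Therefore
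$$\|J_e\|_*\le\frac{2w_e\sqrt{\kappa_u\kappa_v}}{\det\Sigma}\le\frac{w_e(\kappa_u+\kappa_v)}{\det\Sigma}=w_e(\delta_u-\delta_v)^\top\Gamma_t(\delta_u-\delta_v).$$
The equality follows by inverting the $2\times2$ matrix $\Sigma$. Summing over edges gives $\operatorname{tr}(\Delta\Gamma_t)=\sum_j\lambda_j/(\lambda_j+t)\le n\min\{1,2/t\}$. ∎

**Lemma 5.** *Let $X$ be symmetric with cost at most $K$. If $f$ is bounded and its Fourier transform is supported in $[-\tau,\tau]$, then $f(X)$ has cost at most $C\tau\|f\|_\infty K$.*

*Proof.* The divided difference $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$ is square integrable and of exponential type at most $\tau$ in $y$. The sampling theorem gives
$$f^{[1]}(x,y)=\sum_{m\in\mathbb Z}a_m(x)b_m(y),\qquad a_m(x)=f^{[1]}(x,\pi m/\tau),\quad b_m(y)=\frac{\sin(\tau y-\pi m)}{\tau y-\pi m}.$$
Here $\sum_mb_m^2=1$. Bernstein's inequality gives $|f^{[1]}(x,y)|\le\|f\|_\infty\min\{\tau,2/|x-y|\}$, so $\sum_m|a_m|^2\le C\tau^2\|f\|_\infty^2$.

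The linear map $J\mapsto\sum_ma_m(X)Jb_m(X)$ sends $[\phi,X]$ to $[\phi,f(X)]$, as one checks in an eigenbasis of $X$. Cauchy–Schwarz on rank-one matrices shows that it increases trace norms by a factor of at most $C\tau\|f\|_\infty$. Apply it to each $J_e$. ∎

**Proof of the theorem.** We may assume $p<n$ and $\varepsilon p\ge1$, since the other cases are trivial. Put $\lambda_*=1/(Wp^3)$, $t_1=\varepsilon\lambda_*/3$ and $X=\log(L+t_1)$. The integral formula for the logarithm gives
$$[\phi,X]=-\int_{t_1}^\infty[\phi,P_t]\,\frac{dt}t.$$
By Lemma 4, $X$ has cost at most $K=n(1+\log(2/t_1))\le Cn\log(2pW)$.

The function $h(x)=g(\min\{e^x,2\})$ is bounded by one and is $1$-Lipschitz. Fix a real Schwartz function $\varphi$ with integral one and Fourier support in $[-1,1]$. Let $h_j$ be the convolution of $h$ with $2^j\varphi(2^j\cdot)$. Then $\|h-h_j\|_\infty\le C2^{-j}$.

By Lemma 5, each of $h_0(X)$ and $(h_j-h_{j-1})(X)$ has cost at most $CK$. Choose $j\le C\log(1/\varepsilon)$ with $\|h-h_j\|_\infty\le\varepsilon/3$, and set $F=h_j(X)$. Lemma 3 gives a $p$-local $B$ with
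$$\|F-B\|_*\le CK\log(1/\varepsilon)/p.$$

At eigenvalues $\lambda\ge\lambda_*$, the matrices $g(L)$ and $F$ differ by at most $t_1/\lambda+\varepsilon/3\le2\varepsilon/3$. By (F1), at most $1+20n/p\le21n/p$ eigenvalues are smaller. Let $R$ be the restriction of $g(L)-F$ to those eigenvectors, plus the singular components of $F-B$ above $\varepsilon/3$. Then (1) holds, and (F3) gives the stated rank. ∎

### B.5 Proof of Theorem 4

**Part (a).** Let $0<\lambda_c<2$. The even periodic function $\theta\mapsto g(\max\{1-\cos\theta,\lambda_c\})$ is $\sqrt{2/\lambda_c}$-Lipschitz. By (F2), a polynomial $q$ of degree at most $p$ satisfies $|g-q|\le C/(p\sqrt{\lambda_c})$ on $[\lambda_c,2]$.

Take $\lambda_c=(C/(\varepsilon p))^2$ and use the spectral filter $(g-q)1_{[0,\lambda_c)}$. Both bounds follow from (F1). If this choice gives $\lambda_c\ge2$, use all $n$ eigenvectors. ∎

For part (b), call $\theta\in[0,\pi]$ an *angle* of the graph if $1-\cos\theta$ is an eigenvalue of $L$. Angles are counted with multiplicity. A polynomial may be very large between angles, and also at the angles that the low-rank term corrects. The next two lemmas control this freedom.

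**Lemma 6.** *Let $0<a\le1/2$, let $N\ge3$ be an integer, and let $n\ge CN\big((Wa^2)^{-1/3}+\log(1/a)\big)$. There is an $n$-node graph with weights in $[1,W]$ for which every interval $I\subseteq[0,\pi]$ contains at least*
$$cN\int_I\frac{d\theta}{\theta+a}-C\log(1/a)$$
*angles.*

*Proof.* For each $x=2^{-j}\in[a,1]$, set
$$s=\lceil(Wx^2)^{-1/3}\rceil,\qquad w=\max\{1,x^{-2}s^{-3}\}.$$
Then $1\le w\le W$ and $x^{-2}\le ws^3\le8x^{-2}$. Take a unit-weight cycle of length $Ns$, and call every $s$th node a hub. Join each hub and $s$ new nodes into a clique with edge weights $w$. This component has $2Ns$ nodes.

Let $\lambda=1-\cos\theta$ with $0<s\theta\le1$, and let $\alpha\in(2\pi/N)\mathbb Z$. Assign $e^{il\alpha}$ to the $l$th hub and $e^{il\alpha}/(1-s\lambda)$ to the rest of its clique. Interpolate between hubs by sinusoids of frequency $\theta$. The eigenvalue equation of $D^{-1}\Delta$ then holds away from the hubs. At a hub, it reads
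$$(1-\lambda)(ws+2)=\frac{ws}{1-s\lambda}+\frac{2\sin((s-1)\theta)+2\cos\alpha\sin\theta}{\sin s\theta}.$$
Equivalently,
$$1-\cos\alpha=\Theta(\theta):=1-\cos s\theta+\frac{ws}2\Big(1+\frac s{1-s\lambda}\Big)\tan\frac\theta2\,\sin s\theta.$$
For $s\theta\le1$, all terms and factors on the right are nonnegative and nondecreasing. We have $\Theta\le Cws^3\theta^2$. Differentiating the tangent factor alone gives $\Theta'\ge cws^3\theta$.

For a small absolute $c_2$ and $\theta\le c_2x$, we thus have $s\theta\le1$ and $\Theta\le1$. In this range, $\alpha(\theta)=\arccos(1-\Theta(\theta))$ satisfies
$$\alpha'\ge\Theta'/\sqrt{2\Theta}\ge c/x.$$
The component therefore has at least $cN|I\cap(0,c_2x]|/x-1$ angles in $I$.

Summing over $x$ gives the required density on $[0,c_2]$. One plain cycle with $N$ nodes gives it on $[c_2,\pi]$. These components use at most $n/2$ nodes. Put the remaining nodes on a path, and connect all components with $O(\log(1/a))$ unit edges. Each new edge changes only two rows and columns of $L$. By interlacing, it changes the count in any interval by $O(1)$. ∎

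**Lemma 7.** *There is an absolute $c_0>0$ with the following property. Let $T$ be an even trigonometric polynomial of degree at most $p$, let $0<a\le1$, and put $\Omega=\{\theta\in[0,\pi]:|T(\theta)|>1\}$. If $\int_\Omega d\theta/(\theta+a)\le c_0$, then*
$$\log^+|T(z)|\le Cp(|z|+a)\qquad(z\in\mathbb C).$$

*Proof.* Let $U=\log^+|T|$ and $\mathcal J=\int_{\mathbb R}U(\xi)(\xi^2+a^2)^{-1}d\xi<\infty$. Put $\varrho=|z|+a$. Since $U$ is nonnegative and subharmonic, $U(z)$ is at most four times its area average over the disc $|\zeta|\le2\varrho$.

The average of the Poisson kernel $|\operatorname{Im}\zeta|/|\zeta-\xi|^2$ over that disc is at most $C\varrho/(\xi^2+\varrho^2)$. Thus (F5) gives
$$U(z)\le C(|z|+a)(p+\mathcal J).\tag{9}$$
By evenness, periodicity and (9),
$$\mathcal J\le C\int_\Omega\frac{U(\xi)}{\xi^2+a^2}\,d\xi\le C(p+\mathcal J)\int_\Omega\frac{d\xi}{\xi+a}.$$
For small $c_0$, this forces $\mathcal J\le p$. Substituting into (9) finishes the proof. ∎

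**Part (b).** Put $a=c_1/(\varepsilon p)$, where the absolute constant $c_1\le1$ is chosen below. Take the graph of Lemma 6 with the largest admissible $N$, so that
$$N\asymp\frac n{(\varepsilon^2p^2/W)^{1/3}+\log(\varepsilon p)}.$$
The denominator is $O(p^{2/3})$. Once $c_1$ is fixed, a large enough constant in $n\ge Cp^2$ makes $N$ exceed any prescribed absolute multiple of $p\log(1/a)$.

Let $g(0)=0$ and $g(\lambda)=3\varepsilon\sin(\log\lambda/(3\varepsilon))$. Then $g\in\mathcal F$. Suppose that $\|g(L)-q(L)-R\|\le\varepsilon$, with $\deg q\le p$ and $\operatorname{rank}R\le c_3N$ for a small absolute $c_3$.

Call an angle *good* if $|g-q|\le\varepsilon$ at its eigenvalue. By (F3), at most $c_3N$ angles are not good. Set $T(\theta)=q(1-\cos\theta)/(4\varepsilon)$.

The set $\Omega$ of Lemma 7 contains no good angle and is a union of at most $2p+1$ intervals. Lemma 6 gives
$$cN\int_\Omega\frac{d\theta}{\theta+a}\le c_3N+Cp\log(1/a).$$
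The hypothesis of Lemma 7 therefore holds.

On $[a,2a]$, the phase $\log(1-\cos\theta)/(3\varepsilon)$ has derivative of order $1/(\varepsilon a)$. For small $\varepsilon_0$, this range contains at least $c/\varepsilon$ successive disjoint pairs of intervals, with $g(1-\cos\theta)\ge2\varepsilon$ on the first interval of each pair and $g(1-\cos\theta)\le-2\varepsilon$ on the second. Each interval has length at least $c\varepsilon a$. By Lemma 6 and $\varepsilon p\ge2$, each contains at least $c\varepsilon N$ angles.

For small $c_3$, at least half of the pairs have a good angle in both intervals. At these angles $T\ge1/4$ and $T\le-1/4$, respectively. Hence $T$ has at least $c/\varepsilon$ zeros in $[a,2a]$.

Apply Jensen's formula at one of these good angles, with radii $a$ and $2a$. By Lemma 7, the number of zeros in $[a,2a]$ is at most $C(1+pa)$. We obtain
$$c/\varepsilon\le C(1+c_1/\varepsilon),$$
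where $c$ and $C$ do not depend on $c_1$. This is false for sufficiently small $c_1$ and $\varepsilon_0$. Therefore $k_{\rm poly}>c_3N$. ∎

## C Limitations

The order of $k_{\rm loc}$ in $n,p,W$ is determined for fixed $\varepsilon\le10^{-3}$ and $n\ge250p$. The exact joint dependence on $\varepsilon$ is not. In that range, the ratio between our upper and lower bounds is at most
$$C\min\Big\{\varepsilon^{-2},\ \frac{\log(2pW)}{\log(2W)}\log\frac1\varepsilon\Big\}.$$

Theorem 1 applies to nonlinear networks, whereas Theorem 4(b) concerns linear models with a polynomial spatial part. The matrices in Theorems 2 and 3 depend on the graph and may be dense within $p$-hop neighborhoods. We do not show that they can be computed or learned at the cost of ordinary message passing. Directed graphs are not covered.
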